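\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BL}{\mathrm{BL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{On the cost of Fisher information singularity in mixtures of sine-skewed distributions on the $d$-dimensional torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite mixtures of sine-skewed distributions are used to model multimodal and asymmetric data on the torus. For some base densities, a single sine-skewed component has a singular Fisher information matrix at symmetry. This paper determines what that singularity costs in a mixture, for generic bases of von Mises type in any dimension. With at most $k$ components and a common unknown shape parameter, the minimax rate for the mixing parameters is $n^{-1/(4k-2)}$ if the matrix is non-singular, as in the Sine model, and $n^{-1/(8k-2)}$ if it is singular, as in the von Mises and Cosine models. The second rate is a lower bound for every smooth positive singular base. Outside the von Mises class, a non-singular base can be slower still.
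\end{abstract}

\noindent\textbf{Keywords:} Directional statistics $\cdot$ Finite mixtures $\cdot$ Fisher information singularity $\cdot$ Minimax rates

\section{Introduction}

Data on the torus $\T^d=\R^d/2\pi\Z^d$ often form several clusters. The dihedral angles of proteins are the standard example, and they are usually described by finite mixtures \cite{MTS,AL}. Popular components are the von Mises distribution on the circle, the Sine \cite{SHD} and Cosine \cite{MTS} distributions on $\T^2$, and their multivariate extensions \cite{MHTS}.

These components are symmetric, whereas the clusters need not be. Writing $s(\theta)=(\sin\theta_1,\dots,\sin\theta_d)^\intercal$, the sine-skewed version \cite{AL} of an even density $f_0$ is
\begin{equation}\label{eq:ss}
\theta\mapsto f_0(\theta-\mu;\vartheta)\{1+\lambda^\intercal s(\theta-\mu)\},\qquad \|\lambda\|_1\le 1,
\end{equation}
with location $\mu$, skewness $\lambda$ and shape parameter $\vartheta$.

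The Fisher information matrix (FIM) for $(\mu,\lambda)$ can be singular at $\lambda=0$, in which case we call the base $f_0$ \emph{singular}. On the circle this happens only for the von Mises family \cite{LV}. On $\T^2$ it happens for the Cosine model but not for the Sine model \cite{ALL,SLL}. Schutte, Loizidou and Laheurte \cite{SLL} traced the phenomenon in any dimension to a transport equation for $f_0$, and Ley and Loizidou \cite{LL} have since proposed a mechanism that avoids it for the usual bases. These results concern one component, as do the slow rates found by \cite{HL} on the real line. The information matrix of a mixture degenerates anyway when components merge. It is therefore natural to ask whether singularity of the base still matters in a mixture, and by how much.

The benchmark is the minimax rate $n^{-1/(4k-2)}$ for strongly identifiable mixtures of at most $k$ components, due to Heinrich and Kahn \cite{HK}. See \cite{WY} for the Gaussian case and \cite{WMN} for multivariate parameters and minimum distance estimators. No sine-skewed family is strongly identifiable, because \eqref{eq:ss} is affine in $\lambda$. Consistency for sine-skewed mixtures on the circle is studied in \cite{MSA}. The closest work on rates is that of Ho and Nguyen \cite{HN}, who show how differential equations satisfied by the skew-normal kernel govern estimation at a fixed mixing measure. We know of no sharp uniform rate for sine-skewed mixtures.

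We show that, for generic bases of von Mises type, the FIM of one component decides the rate. Sine-skewing a non-singular base leaves the rate unchanged, while sine-skewing a singular base costs exactly as much as doubling the number of components. The transport equation turns a skewed component into a point mass plus its derivative, convolved with $f_0$, which is a local mixture in the sense of \cite{Mar}. A similar doubling of exponents is known for the deterministic recovery of point masses and their derivatives on a one-dimensional grid \cite{BD}. Here the weights must be positive, and the main task is to prove that the base satisfies no relation of higher order that the FIM fails to detect.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} applies them to known distributions, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Minimax rates for mixtures on the $d$-dimensional torus}\label{sec:main}

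Let $\mathcal F$ be the class of positive, even, infinitely differentiable densities on $\T^d$, and fix $k\ge2$. We observe $n$ independent points with density
\begin{equation}\label{eq:mix}
p_{\psi,\vartheta}(\theta)=\sum_{i=1}^k w_i f_0(\theta-\mu_i;\vartheta)\{1+\lambda_i^\intercal s(\theta-\mu_i)\}.
\end{equation}
The parameter $\psi=(w_i,\mu_i,\lambda_i)_{i\le k}$ ranges over the compact set $\Psi_k$ given by $w_i\ge0$, $\sum_i w_i=1$, $\mu_i\in\T^d$ and $\|\lambda_i\|_1\le1$. Components with the same location merge into one, and \eqref{eq:mix} depends on $\psi$ only through the measures
\[
G=\sum_i w_i\delta_{\mu_i},\qquad H=(H_1,\dots,H_d)^\intercal=\sum_i w_i\lambda_i\delta_{\mu_i}.
\]
We therefore use the loss
\[
D(\psi,\psi')=\|G-G'\|_{\BL}+\sum_{j=1}^d\|H_j-H_j'\|_{\BL},
\]
where $\|\nu\|_{\BL}$ is the supremum of $\int g\,d\nu$ over $1$-Lipschitz functions with $|g|\le1$. The first term is equivalent to the usual Wasserstein distance $W_1(G,G')$.

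As in \cite{SLL}, linear dependence of the scores shows that $f_0\in\mathcal F$ is singular if and only if
\begin{equation}\label{eq:pde}
\alpha^\intercal\nabla f_0=(\beta^\intercal s)f_0\qquad\text{for some }\alpha\in\R^d\setminus\{0\},\ \beta\in\R^d.
\end{equation}
To see the effect on a mixture, take the von Mises density with concentration $\kappa$, for which \eqref{eq:ss} equals $(f_0-\lambda f_0'/\kappa)(\theta-\mu)$. Consider two components with
\[
(w_1,\mu_1,\lambda_1)=\Bigl(\tfrac{11}{38},-3\eps,\tfrac{6}{11}\kappa\eps\Bigr),\qquad
(w_2,\mu_2,\lambda_2)=\Bigl(\tfrac{27}{38},-\eps,2\kappa\eps\Bigr).
\]
The terms in $\eps$, $\eps^3$ and $\eps^5$ cancel in the Taylor expansion of \eqref{eq:mix}. The density thus differs from its mirror image by $O(\eps^7)$, although the locations differ by order $\eps$. Our first result extends this to every singular base.

\begin{theorem}\label{thm:lower}
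Let $f_0\in\mathcal F$ be known. For $\Psi\subset\Psi_k$, put $r_n(\Psi)=\inf_{\hat G}\sup_{\psi\in\Psi}\E\|\hat G-G\|_{\BL}$. The following hold for some $c>0$ and all large $n$.
\begin{enumerate}
\item[(i)] $r_n(\Psi_k)\ge c\,n^{-1/(4k-2)}$.
\item[(ii)] If $f_0$ is singular, then $r_n(\Psi_k)\ge c\,n^{-1/(8k-2)}$.
\item[(iii)] If $f_0$ is singular and $\Psi$ is a $D$-neighbourhood in $\Psi_k$ of a single component with skewness $\|\lambda_0\|_1<1$, then $r_n(\Psi)\ge c\,n^{-1/(8k-6)}$, where $c$ may depend on $\lambda_0$.
\end{enumerate}
\end{theorem}

Part (i) is the classical bound \cite{HK}, included for comparison. Since $8k-6>4k-2$, part (iii) shows that the damage persists near a visibly skewed density.

For matching upper bounds we consider bases \emph{of von Mises type},
\begin{equation}\label{eq:base}
f_0(\theta;\vartheta)\propto e^{\ell_\vartheta(\theta)},\qquad
\ell_\vartheta(\theta)=\sum_{j=1}^d\kappa_j\cos\theta_j+\sum_{m\in M}c_m\cos(m^\intercal\theta).
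\end{equation}
Here $\vartheta=((\kappa_j),(c_m))$, and $M$ is a finite subset of $\Z^d\setminus\{0,\pm e_1,\dots,\pm e_d\}$ with no two opposite elements. In the variables $z_j=e^{\ii\theta_j}$, the function $\ell_\vartheta$ is a Laurent polynomial. Let $\Delta$ be the convex hull of its exponents $\pm e_j$ and $\pm m$, $m\in M$. For a face $F$ of $\Delta$, let $\ell_F$ be the sum of the terms whose exponents lie in $F$.

\begin{assumption}\label{ass}
The parameter $\vartheta$ ranges over a non-empty compact set $\Theta$. At each point of $\Theta$, all $\kappa_j$ are positive, all $c_m$ are non-zero, and $\ell_F$ has no critical point in $(\C\setminus\{0\})^d$ for any non-empty proper face $F$.
\end{assumption}

The last requirement is Kouchnirenko's non-degeneracy condition \cite{Kou}. It holds for almost every $\vartheta$, and it is automatic in the bivariate Sine and Cosine models (Section~\ref{sec:ex}). Put $K=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$. Comparing Fourier coefficients gives
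\begin{equation}\label{eq:null}
\alpha^\intercal\nabla\ell_\vartheta=\beta^\intercal s\quad\Longleftrightarrow\quad \alpha\perp M\ \text{ and }\ \beta=-K\alpha.
\end{equation}
Hence the base is singular exactly when $M$ does not span $\R^d$, whatever the value of $\vartheta\in\Theta$.

Our estimator matches trigonometric moments. For a signed measure or density $\nu$, let
\[
\|\nu\|_*^2=\sum_{m\in\Z^d}(1+|m|^2)^{-d}\Bigl|\int e^{-\ii m^\intercal\theta}\,d\nu(\theta)\Bigr|^2.
\]
Let $(\hat\psi,\hat\vartheta)$ be a measurable minimizer of $\|\mathbb P_n-p_{\psi,\vartheta}\|_*$ over $\Psi_k\times\Theta$, where $\mathbb P_n$ is the empirical measure.

\begin{theorem}\label{thm:main}
Let the base \eqref{eq:base} satisfy Assumption~\ref{ass}. Then
\[
\inf_{\tilde\psi}\ \sup_{\psi\in\Psi_k,\ \vartheta\in\Theta}\E\,D(\tilde\psi,\psi)\asymp
\begin{cases}
n^{-1/(4k-2)}&\text{if the base is non-singular},\\
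n^{-1/(8k-2)}&\text{if the base is singular}.
\end{cases}
\]
In both cases $\hat\psi$ attains the rate, and $\E|\hat\vartheta-\vartheta|\le Cn^{-1/2}$ uniformly. The constants depend only on $d$, $k$, $M$ and $\Theta$.
\end{theorem}

Thus the exponent depends neither on the dimension nor on how many eigenvalues of the FIM vanish, once one does. If all $\lambda_i$ are fixed at zero, the same proof gives $n^{-1/(4k-2)}$ for both kinds of base. The singular rate is therefore that of a mixture of $2k$ symmetric components. An unknown common shape does not change the rate, unlike an unknown common variance in Gaussian mixtures \cite{WY}.

One might hope that a non-singular FIM gives the classical rate for any base whose mixtures are identifiable. This is false.

\begin{theorem}\label{thm:ex}
There is a real-analytic, unimodal, non-singular density $f_0\in\mathcal F$ on the circle such that $(G,H)$ is identifiable for every $k$, but $r_n(\Psi_2)\ge c\,n^{-1/18}$ for some $c>0$ and all large $n$.
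\end{theorem}

With two components, this base is worse than the von Mises base, whose rate is $n^{-1/14}$.

\section{Examples of known distributions}\label{sec:ex}

Two observations suffice to check Assumption~\ref{ass}.

\begin{enumerate}
\item[(a)] If the exponents of $\ell_F$ are linearly independent, then $\ell_F$ has no critical point. Indeed, $(z_j\,\partial\ell_F/\partial z_j)_j$ is a combination of these exponents with non-zero coefficients.
\item[(b)] If a free parameter $c$ enters $\ell_F$ through exactly one monomial, then $\ell_F$ has no critical point for almost all parameter values. Indeed, $F$ lies in a hyperplane missing the origin, so Euler's identity gives $\ell_F=0$ at any critical point. Write $\ell_F$ as a constant multiple of $z^m(c+R)$, with $R$ free of $c$. Then $-c$ must be one of the finitely many critical values of $R$, and Fubini's theorem applies.
\end{enumerate}
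A proper face never contains two opposite exponents, so (b) applies to every face in the full model \eqref{eq:base}. Below, all $\kappa_j$ are positive.

\begin{itemize}
\item \textbf{von Mises distribution and independent products:} Here $M=\emptyset$ and $\Delta$ is the cross-polytope, so (a) applies. The rate is $n^{-1/(8k-2)}$ in every dimension.

\item \textbf{Sine distribution:} The interaction is $c\sin\theta_1\sin\theta_2$ with $c\ne0$. Then $M=\{(1,1),(1,-1)\}$ spans $\R^2$ and $\Delta$ is a square. On the edge $m_1=1$,
\[
\ell_F=\tfrac12z_1(\kappa_1-\ii c\sin\theta_2).
\]
A complex critical point requires $\cos\theta_2=0$ and $\kappa_1=\pm\ii c$, which is impossible. The other edges are alike, and (a) covers the vertices. The rate is $n^{-1/(4k-2)}$.

\item \textbf{Cosine distribution:} The interaction is $c\cos(\theta_1-\theta_2)$ with $c\neq0$. Then $M=\{(1,-1)\}$ and $\Delta$ is a hexagon with two exponents on each edge, so (a) applies. The rate is $n^{-1/(8k-2)}$. For two components, guaranteeing accuracy $\eps$ takes of order $\eps^{-14}$ observations, against $\eps^{-6}$ for the Sine model.

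\item \textbf{Multivariate Sine distribution:} The interaction is $\sum_{j<l}\Lambda_{jl}\sin\theta_j\sin\theta_l$, with any fixed pattern of non-zero entries. A proper face containing two of the four exponents $\pm e_j\pm e_l$ also contains their midpoint, whose coefficient is $\kappa_j/2$ or $\kappa_l/2$. Hence (b) applies to every face. For almost all parameter values, the rate is $n^{-1/(4k-2)}$ if every angle interacts with another, and $n^{-1/(8k-2)}$ otherwise.

\item \textbf{Multivariate Cosine distribution:} Every element of $M$ has the form $e_j-e_l$ and is orthogonal to $(1,\dots,1)$. The lower bound $n^{-1/(8k-2)}$ holds for all parameter values, and by (b) it is attained for almost all.

\item \textbf{Wrapped normal and circular wrapped Cauchy distributions:} These are not of the form \eqref{eq:base}. For a known base, however, Appendix~\ref{app:main} gives the rate $n^{-1/(4k-2)}$ whenever all translates of all derivatives of $f_0,s_1f_0,\dots,s_df_0$ are linearly independent. In Fourier coefficients, a linear relation reads
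\[
E_0(m)+\sum_jE_j(m)\sinh\bigl((\Sigma m)_j\bigr)=0
\qquad\text{or}\qquad E_0(m)+\operatorname{sign}(m)E_1(m)=0,
\]
for the wrapped normal with covariance $\Sigma$ and the non-uniform wrapped Cauchy respectively. Each $E_j$ is a finite sum of polynomials times characters $e^{-\ii m^\intercal\mu}$. In the first case, the functions $1$ and $e^{\pm(\Sigma m)_j}$ are distinct real exponentials, so all $E_j$ vanish. In the second, $E_0\pm E_1$ vanish on half-lines and hence identically. The rate is $n^{-1/(4k-2)}$ in both cases.
\end{itemize}

\section{Discussion}\label{sec:disc}

The distinction between the Sine and Cosine models drawn in \cite{ALL,SLL} concerns a single value of the skewness parameter of one component. We have shown that it changes the minimax exponent for mixtures of any order. These are worst-case rates, driven by overlapping components, and they do not describe well-separated clusters.

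The lower bounds remain valid if each component has its own shape parameter, but our upper bounds require a common shape. They also exclude a null set of parameters in the multivariate Sine and Cosine models with $d\ge3$, and they do not cover the multivariate wrapped Cauchy models. Our method needs some condition like Assumption~\ref{ass}: any base that is a function of $\cos\theta_1+\cos\theta_2$ satisfies the additional relation $\partial_2(s_1f_0)=\partial_1(s_2f_0)$. Theorem~\ref{thm:ex} rests on another relation that the FIM does not detect. Finding the rate in the presence of such relations remains open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

We use the moment matching method of \cite{HK,WY}, with derivatives allowed at the nodes.

\begin{lemma}\label{lem:two}
Let $f_0\in\mathcal F$, let $\alpha$ be a unit vector, and let $r,N\ge1$. Suppose that
\[
V\phi=\sum_{i=1}^{2k}\{a_i\phi(y_i)+b_i\phi^{(r)}(y_i)\}
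\]
vanishes on polynomials of degree less than $N$. Suppose that the $y_i\in\R$ are distinct, and that $k$ of the $a_i$ are positive and $k$ are negative. Assume either that all $b_i=0$, or that $(-\alpha^\intercal\nabla)^rf_0=(\gamma^\intercal s)f_0$ for some $\gamma\in\R^d$. Then $r_n(\Psi_k)\ge c\,n^{-1/(2N)}$ for large $n$.
\end{lemma}

\begin{proof}
Since $V1=0$, we may scale $V$ so that the positive $a_i$ sum to $1$ and the negative ones to $-1$. Let $\psi^\pm$ have one component for each $i$ with $\pm a_i>0$, with weight $|a_i|$, location $\eps y_i\alpha$ and skewness $\eps^r(b_i/a_i)\gamma$. If all $b_i=0$, take $\gamma=0$. For small $\eps$, both parameters lie in $\Psi_k$ and both densities are uniformly bounded below.

With $u_\theta(t)=f_0(\theta-t\alpha)$, Taylor's theorem gives, uniformly in $\theta$,
\begin{equation}\label{eq:diff}
p_{\psi^+}(\theta)-p_{\psi^-}(\theta)=V[u_\theta(\eps\,\cdot)]=O(\eps^N).
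\end{equation}
The $\chi^2$ divergence is therefore $O(\eps^{2N})$. For $\eps=n^{-1/(2N)}$, the Kullback--Leibler divergence between the two laws of the sample is bounded. Testing against $\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}G^-)\}$ gives $\|G^+-G^-\|_{\BL}\ge c\eps$. Le Cam's two-point bound \cite[Theorem 2.2]{Tsy} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an integer $q$, put $y_i=i-(q+1)/2$ for $1\le i\le q$, and $\omega(t)=\prod_i(t-y_i)$.

For (i), take $q=2k$ and the divided difference $V\phi=\sum_i\phi(y_i)/\omega'(y_i)$. Its coefficients alternate in sign, and $N=2k-1$.

Now assume \eqref{eq:pde}, scaled so that $|\alpha|=1$, and take $r=1$ and $\gamma=-\beta$. Set
\[
b_i=\frac1{\omega'(y_i)^2},\qquad
a_i=-2b_i\sum_{j\ne i}\frac1{y_i-y_j}=2b_i\Bigl(\sum_{j=1}^{q-i}\frac1j-\sum_{j=1}^{i-1}\frac1j\Bigr).
\]
For a polynomial $\phi$, the number $\sum_i\{a_i\phi(y_i)+b_i\phi'(y_i)\}$ is the sum of the residues of $\phi/\omega^2$. It vanishes if $\deg\phi<2q-1$. Moreover $a_i$ has the sign of $-y_i$. With $q=2k$, Lemma~\ref{lem:two} applies with $N=4k-1$ and gives (ii).

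For (iii), translate the given component to $0$ and take $q=2k-1$, so that $y_k=a_k=0$. Fix $0<\eta<1-\|\lambda_0\|_1$ and scale $V$ so that the $k-1$ positive $a_i$ sum to $\eta$. Form $k-1$ components of each of $\psi^\pm$ as in Lemma~\ref{lem:two}. Add to each a component at $0$ of weight $1-\eta$, with skewness $(\lambda_0+\eps b_k\gamma)/(1-\eta)$ in $\psi^+$ and $\lambda_0/(1-\eta)$ in $\psi^-$. Both mixtures are within $D$-distance $O(\eps)$ of the given component, and \eqref{eq:diff} holds with $N=4k-3$. The rest of the argument is unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The lower bounds follow from Theorem~\ref{thm:lower}. Put $N=2k-1$ in the non-singular case and $N=4k-1$ in the singular case. We shall prove that, on $\Psi_k\times\Theta$,
\begin{equation}\label{eq:inverse}
|\vartheta-\vartheta'|+D(\psi,\psi')^N\le C\|p_{\psi,\vartheta}-p_{\psi',\vartheta'}\|_*.
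\end{equation}
This implies the upper bounds by Jensen's inequality, because
\[
\|p_{\hat\psi,\hat\vartheta}-p_{\psi,\vartheta}\|_*\le2\|\mathbb P_n-p_{\psi,\vartheta}\|_*
\qquad\text{and}\qquad \E\|\mathbb P_n-p_{\psi,\vartheta}\|_*^2\le C/n.
\]
We write $f_\vartheta=f_0(\cdot\,;\vartheta)$ and $\partial_j=\partial/\partial\theta_j$.

\paragraph{Step 1: removing the singular directions.}
Let $v_1,\dots,v_r$ be a basis of $\operatorname{span}M$. Since $K$ is positive definite, $\R^d=K(M^\perp)\oplus\operatorname{span}M$. Write accordingly
\[
\lambda=KA\lambda+\sum_{l=1}^r(B_l\lambda)v_l,\qquad A\lambda\in M^\perp.
\]
The linear maps $A$ and $B_l$ depend continuously on $\vartheta$, and $A=0$ in the non-singular case. Put $g_0=1$ and $g_l=v_l^\intercal s$. By \eqref{eq:null},
\begin{equation}\label{eq:decomp}
p_{\psi,\vartheta}-p_{\psi',\vartheta}=\sum_{l=0}^r(g_lf_\vartheta)*U_l,
\end{equation}
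where $(g*U)(\theta)=U(g(\theta-\cdot))$ and
\[
U_0(\phi)=\int\phi\,d(G-G')+\int(\nabla\phi)^\intercal A\,d(H-H'),\qquad
U_l(\phi)=\int\phi\,B_l\,d(H-H')\quad(l\ge1).
\]
These functionals involve at most $2k$ locations and have uniformly bounded coefficients. Let $\|U\|_N$ be the norm in the dual of $C^N(\T^d)$.

\begin{lemma}\label{lem:loss}
$D(\psi,\psi')^N\le C\sum_{l=0}^r\|U_l\|_N$.
\end{lemma}

\begin{proof}
Let $0<\eps<\eps_0$, where $\eps_0$ is a small constant. Join two locations if they are at most $\eps$ apart, and call the connected components clusters. Each cluster $I$ has diameter at most $2k\eps$, and distinct clusters are more than $\eps$ apart. Choose $x_I\in I$ and a smooth function $\chi_I$ that equals $1$ near $I$, is supported within $\eps/3$ of $I$, and satisfies $|\partial^\sigma\chi_I|\le C\eps^{-|\sigma|}$ for $|\sigma|\le N$.

Let $g$ be $1$-Lipschitz with $|g|\le1$. Its mollification $g_\eps$ at scale $\eps$ satisfies $|g_\eps-g|\le\eps$ and $|\partial^\sigma g_\eps|\le C\eps^{1-|\sigma|}$ for $1\le|\sigma|\le N$. Using local coordinates near each cluster, set
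\[
\phi=g_\eps+\sum_I\chi_I\,\{g(x_I)-g_\eps\},\qquad
\phi_j(x)=\sum_I\chi_I(x)\,g(x_I)\,(x-x_I)_j.
\]
By Leibniz's rule, these functions have $C^N$ norm at most $C\eps^{1-N}$. At every location,
\[
\phi=g+O(\eps),\qquad\nabla\phi=0,\qquad\phi_j=O(\eps),\qquad\nabla\phi_j=g\,e_j+O(\eps).
\]
Up to $O(\eps)$, the integrals of $g$ against $G-G'$, $(A(H-H'))_j$ and $B_l(H-H')$ are therefore $U_0(\phi)$, $U_0(\phi_j)$ and $U_l(\phi)$. With $\rho=\sum_l\|U_l\|_N$, we obtain $D\le C(\eps+\eps^{1-N}\rho)$. If $0<\rho<\eps_0^N$, take $\eps=\rho^{1/N}$. If $\rho=0$, let $\eps\to0$. Otherwise use the boundedness of $D$.
\end{proof}

\paragraph{Step 2: compactness.}
The next argument is a form of Kergin interpolation \cite{Ker}.

\begin{lemma}\label{lem:compact}
Let each $W_\nu$, $\nu\ge1$, be a linear combination of the values at $2k$ points and, if $N=4k-1$, of the first derivatives at those points. If $W_\nu(\phi)\to0$ for every smooth $\phi$, then $\|W_\nu\|_N\to0$.
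\end{lemma}

\begin{proof}
It suffices to treat subsequences along which the points converge. Choose a translate of the open cube $(-\pi,\pi)^d$ containing representatives of all the limits. Let $\chi$ be smooth, supported in this cube, and equal to $1$ near the limits. List the points of $W_\nu$ in the cube as $y_1,\dots,y_{N+1}$, each appearing twice if $N=4k-1$.

Regard a smooth $\phi$ as a periodic function on $\R^d$. Apply the identity
\[
\phi(x)=\phi(y)+\sum_j(x-y)_j\int_0^1\partial_j\phi(y+t(x-y))\,dt
\]
with $y=y_1$, then to each of the integrals with $y=y_2$, and so on. After $N+1$ steps, $\phi=P+R$, where $P$ is a polynomial of degree at most $N$ with coefficients bounded by $C\|\phi\|_{C^N}$. The remainder $R$ is a sum of smooth multiples of products $\prod_{i=1}^{N+1}(x-y_i)_{j_i}$. It vanishes at every listed point, and its gradient vanishes at every repeated point. For large $\nu$ we thus have $W_\nu(\phi)=W_\nu(\chi P)$, whence
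\[
\|W_\nu\|_N\le C\max_{|\sigma|\le N}|W_\nu(\chi x^\sigma)|\to0.\qedhere
\]
\end{proof}

\paragraph{Step 3: there are no further relations.}
Fix $\vartheta\in\Theta$ and write $\ell=\ell_\vartheta$. Let $\mathcal L_q$ be the complex span of the monomials $z^m$ with $m\in q\Delta\cap\Z^d$, and let $\mathcal L_{-1}=0$. These spaces increase with $q$, are stable under each $\partial_j$, and satisfy $\mathcal L_q\mathcal L_{q'}\subset\mathcal L_{q+q'}$. The graded algebra
\[
S=\bigoplus_{q\ge0}t^q\mathcal L_q
\]
is the semigroup algebra of the lattice points in the cone over $\Delta$. We use two published facts about it.

\begin{enumerate}
\item[(F1)] A $\C$-algebra homomorphism $S\to\C$ either vanishes in all positive degrees, or has the form $t^qz^m\mapsto\tau^q\zeta^m\mathbf 1\{m\in qF\}$ for a non-empty face $F$ of $\Delta$ and some $(\tau,\zeta)\in(\C\setminus\{0\})^{d+1}$ \cite[Section 3.1]{Ful}.
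\item[(F2)] The algebra $S$ is Cohen--Macaulay of dimension $d+1$, by Hochster's theorem \cite{Hoc}. Consequently, if homogeneous elements $x_0,\dots,x_d$ of positive degree have a finite-dimensional quotient $S/(x_0,\dots,x_d)$, then they are algebraically independent, and any homogeneous lift of a basis of the quotient is a free basis of $S$ over $\C[x_0,\dots,x_d]$ \cite[Section I.5]{Sta}.
\end{enumerate}
The use of non-degeneracy to obtain such elements goes back to \cite{Kou,Bat}.

\begin{lemma}\label{lem:free}
Let $h_0=1$, and let $h_1,\dots,h_J\in\mathcal L_1$ be linearly independent modulo the span of $1,\partial_1\ell,\dots,\partial_d\ell$. Then the functions $\partial^\sigma(h_le^\ell)$, for all multi-indices $\sigma$ and $0\le l\le J$, are linearly independent.
\end{lemma}

\begin{proof}
Put $\xi_j=t\,\partial_j\ell\in S$. Suppose that a homomorphism of the second kind in (F1) kills $t$. Then $0\notin F$, so $F$ is proper. The image of $\xi_j$ is $\ii\tau\zeta_j(\partial\ell_F/\partial z_j)(\zeta)$, and by Assumption~\ref{ass} these numbers are not all zero. By the Nullstellensatz, $S/(t,\xi_1,\dots,\xi_d)$ is finite-dimensional.

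The degree-one part of the ideal $(t,\xi)$ is $t\operatorname{span}\{1,\partial_1\ell,\dots,\partial_d\ell\}$. Hence $1,th_1,\dots,th_J$ are independent in the quotient. By (F2), they belong to a free basis of $S$ over $\C[t,\xi]$.

Suppose that $\sum_lP_l(\partial)(h_le^\ell)=0$ for polynomials $P_l$ that are not all zero. Let $q$ be the largest of $\deg P_0$ and $1+\deg P_l$, $l\ge1$. Let $P_0^*$ be the part of $P_0$ of degree $q$, and for $l\geq1$ let $P_l^*$ be the part of $P_l$ of degree $q-1$. Repeated use of $\partial_j(ge^\ell)=(g\,\partial_j\ell+\partial_jg)e^\ell$ gives $\sum_lP_l^*(\nabla\ell)h_l\in\mathcal L_{q-1}$. Multiplying by $t^q$,
\[
P_0^*(\xi)+\sum_{l\ge1}P_l^*(\xi)\,th_l\in tS.
\]
By freeness, each $P_l^*(\xi)$ is divisible by $t$ in the polynomial ring $\C[t,\xi]$. All $P_l^*$ therefore vanish, contrary to the choice of $q$.
\end{proof}

Different locations are separated by the following classical fact.

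\begin{lemma}\label{lem:sep}
Let $Q_i$ and $L_i$ be finitely many trigonometric polynomials, with $L_i-L_j$ non-constant for $i\ne j$. If $\sum_iQ_ie^{L_i}=0$, then every $Q_i$ is zero.
\end{lemma}

\begin{proof}
Take a counterexample with the fewest non-zero terms. There are at least two. The operator $Q_1\partial_j-(\partial_jQ_1+Q_1\partial_jL_1)$ kills the first term and preserves the form of the others. By minimality it kills every term, for each $j$. Hence $Q_2e^{L_2}$ is a constant multiple of $Q_1e^{L_1}$, and $e^{L_2-L_1}$ is a rational function of $z$. But in some variable, with the others fixed generically, this function has an essential singularity at $0$ or $\infty$.
\end{proof}

\paragraph{Step 4: proof of \eqref{eq:inverse}.}
By Lemma~\ref{lem:loss}, it suffices to bound $\rho=|\vartheta-\vartheta'|+\sum_l\|U_l\|_N$, with the $U_l$ formed at $\vartheta$. Suppose that no such bound holds. Then there are parameters $(\psi_\nu,\vartheta_\nu)$ and $(\psi'_\nu,\vartheta'_\nu)$ with $\rho_\nu>0$ and
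\[
\|p_{\psi_\nu,\vartheta_\nu}-p_{\psi'_\nu,\vartheta'_\nu}\|_*/\rho_\nu\to0.
\]
Along a subsequence they converge to $(\psi,\vartheta)$ and $(\psi',\vartheta')$. Since $\rho_\nu$ is bounded, $p_{\psi,\vartheta}=p_{\psi',\vartheta'}$.

The coefficient of $z_j$ in $\ell_\vartheta(\cdot-\mu)$ is $\kappa_je^{-\ii\mu_j}/2$, with $\kappa_j>0$. Distinct pairs $(\mu,\vartheta)$ therefore give functions $\ell_\vartheta(\cdot-\mu)$ with non-constant differences. If $\vartheta\ne\vartheta'$, Lemma~\ref{lem:sep} would give $p_{\psi,\vartheta}=0$. Hence $\vartheta=\vartheta'$.

Along a further subsequence, $(\vartheta_\nu-\vartheta'_\nu)/\rho_\nu\to\eta$, and $U_{l,\nu}/\rho_\nu\to W_l$ in the weak-$*$ topology of the dual of $C^N$. Each $W_l$ is supported on the finite set of limiting locations, so it is a finite combination of derivatives of point masses. By \eqref{eq:decomp},
\[
p_{\psi_\nu,\vartheta_\nu}-p_{\psi'_\nu,\vartheta'_\nu}
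=\sum_l(g_lf_{\vartheta_\nu})*U_{l,\nu}+\bigl(p_{\psi'_\nu,\vartheta_\nu}-p_{\psi'_\nu,\vartheta'_\nu}\bigr).
\]
Divide by $\rho_\nu$ and pass to the limit in each Fourier coefficient. With $h=\eta^\intercal\nabla_\vartheta\log f_\vartheta$, we get
\[
\sum_l(g_lf_\vartheta)*W_l+\sum_iw_i'\,\bigl[(1+\lambda_i'^{\intercal}s)hf_\vartheta\bigr](\cdot-\mu_i')=0.
\]
By Lemma~\ref{lem:sep}, the terms at each location $\mu$ vanish separately:
\begin{equation}\label{eq:local}
\sum_{l=0}^rP_{l,\mu}(\partial)(g_lf_\vartheta)+\bigl\{G'(\{\mu\})+H'(\{\mu\})^\intercal s\bigr\}hf_\vartheta=0,
\end{equation}
where $P_{l,\mu}(\partial)\delta_\mu$ is the part of $W_l$ at $\mu$.

By \eqref{eq:null} and the choice of the $v_l$, the odd functions $g_1,\dots,g_r\in\mathcal L_1$ are independent modulo $1,\partial_1\ell,\dots,\partial_d\ell$. Suppose that $\eta\ne0$. Then $h$ equals $\ell_\eta$ plus a constant, so it is a non-constant even element of $\mathcal L_1$. Lemma~\ref{lem:free} therefore applies to $g_1,\dots,g_r,h$. Choose $\mu$ with $G'(\{\mu\})>0$. Each $\partial^\sigma(g_lf_\vartheta)$ is even or odd, so the even part of \eqref{eq:local} expresses $hf_\vartheta$ as a combination of these derivatives. This contradicts Lemma~\ref{lem:free}.

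Thus $\eta=0$ and $h=0$. Now \eqref{eq:local} and Lemma~\ref{lem:free} give $W_l=0$ for every $l$, and Lemma~\ref{lem:compact} gives $\|U_{l,\nu}\|_N/\rho_\nu\to0$. Together with $\eta=0$, this contradicts the definition of $\rho_\nu$. \qed

\medskip
Two variants were used in the text. If all skewness parameters are fixed at zero, no gradients occur and the proof works with $N=2k-1$. If $f_0\in\mathcal F$ is known and all translates of all derivatives of $f_0,s_1f_0,\dots,s_df_0$ are independent, take $A=0$, $g_l=s_l$ and $N=2k-1$. Steps 1, 2 and 4 then apply, with this independence in place of Step 3.

\section{Proof of Theorem~\ref{thm:ex}}

\begin{proof}
For an even function $f$ with absolutely convergent Fourier series, let $Tf$ be the periodic function of mean zero whose third derivative is $f(\theta)\sin\theta$. Then $Tf$ is even, and $T$ does not increase the $\ell^1$ norm of the Fourier coefficients. Hence $f=\sum_{j\ge0}3^{-j}T^j1$ satisfies $|f-1|\le1/2$. The function $f_0=f/(2\pi)$ is a positive even density with
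\begin{equation}\label{eq:third}
3f_0'''=f_0\sin\theta.
\end{equation}
It is analytic because it solves this equation. Its derivative vanishes at $0$ and $\pi$ and is strictly convex in between, so $f_0$ is unimodal.

If $f_0$ were singular, \eqref{eq:pde} would give $f_0\propto e^{a\cos\theta}$ for some $a\in\R$. Then $f_0'''/f_0=a\sin\theta\,(1+3a\cos\theta-a^2\sin^2\theta)$, which contradicts \eqref{eq:third}.

The Fourier coefficients $\varphi_m$ of $f_0$ are real and satisfy $6m^3\varphi_m=\varphi_{m-1}-\varphi_{m+1}$. Multiplying by $\varphi_m$ and summing gives
\[
\varphi_j\varphi_{j+1}=6\sum_{m>j}m^3\varphi_m^2,\qquad j\ge0.
\]
If some $\varphi_j$ vanished, all later coefficients would vanish, and the recurrence would give $\varphi_0=0$. So no coefficient vanishes. The density $p_\psi=f_0*(G+3H''')$ therefore determines $G+3H'''$, and hence the finitely supported measures $G$ and $H$.

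Finally, let $Y=(29+4\sqrt{51})/5$, which is a root of $5Y^2-58Y+5$, and let $y=\sqrt Y$. Put
\begin{align*}
V\phi={}&\phi(1)-\phi(-1)-\frac{\phi(y)-\phi(-y)}{y}\\
&+\frac{9Y-1}{60}\{\phi'''(1)+\phi'''(-1)\}+\frac{Y-9}{60}\{\phi'''(y)+\phi'''(-y)\}.
\end{align*}
This functional vanishes on even functions. Substitution gives $Vt=Vt^3=Vt^5=0$ and
\[
Vt^7=(Y-1)(5Y^2-58Y+5)=0.
\]
Two of the four coefficients of the values of $\phi$ are positive and two are negative. Lemma~\ref{lem:two} applies with $k=2$, $\alpha=1$, $r=3$, $\gamma=-1/3$ and $N=9$.
\end{proof}

\end{document}
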